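# Online Portfolio Selection with Predictions against a Value Line Pruned in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAM portfolio of Zhang, Zhao and Zomaya receives a predicted ranking of $m$ assets each day. It never falls below the value line (the geometric mean of the assets), and it earns a $1/m$ fraction of the optimal wealth under perfect predictions. We study how far these horizon-free guarantees extend, for long-only trading without transaction costs. Our benchmark is a value line whose members are permanently deleted on dates chosen in hindsight.

If the lowest predicted ranks are deleted first, RAM earns a $1/m$ fraction of every such index, and no algorithm guarantees more. For other deletion orders we define an error $D$, ranging from $0$ to about $\frac12\ln^2m$. One algorithm has log-wealth regret at most $D+O(\ln^{3/2}m)$ for every order and every horizon. Conversely, against orders of error at most $d$ in this range, every algorithm suffers regret $d-O(\ln m)$, even with daily returns arbitrarily close to $1$. The best fraction that can be guaranteed against all pruned value lines is therefore $\exp(-(\frac12+o(1))\ln^2m)$. Allowing one re-admission, or using arithmetic means, makes the regret unbounded already for two assets.

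## 1 Introduction

An investor with a daily forecast wants to profit when it is right and be protected when it is wrong. Zhang, Zhao and Zomaya [1] achieve both with their Rebalanced Arithmetic Mean portfolio (RAM), and neither of its guarantees deteriorates with the number of trading days.

Their two benchmarks are extreme cases of one object. The first is the value line of all predicted ranks. The second, under perfect predictions, is the value line of the first rank alone. Between them lie the indices that begin with every rank and shed members over time. When the deletions are chosen in hindsight, such an index has survivorship bias built in and can exceed both extremes by any factor.

**Literature review.** Cover's universal portfolio [2] dominates the value line and competes with constant rebalanced portfolios. The work [1] brings this problem into the framework of algorithms with predictions [3].

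Benchmarks that change over time are usually handled by switching portfolios [4] or Fixed Share [5]. Their regret can be bounded through the total variation of the benchmark's weights [6]. For a shrinking index that variation is at most $\ln m$, which gives regret $O(\ln m\cdot\ln(mn))$ over $n$ days. Recent work on untrusted portfolio advice [7] and on restarted universal portfolios [8] also has bounds that grow with time.

Two lines of work avoid a prior on dates. Projection methods [9] track benchmarks whose weights stay away from zero, which excludes deletions. Koolen and de Rooij [10] trade one asset against cash using a prior on price movements, and their bound depends on those movements. Shrinking sets also appear in the dying experts problem [11], which compares known and unknown orders of removal. There the learner sees each removal, and the regret grows like $\sqrt n$.

This leaves the following question.

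> *How much of a value line pruned in hindsight can be earned uniformly over all horizons, and what is a predicted ranking worth for this purpose?*

**Problem statement.** There are $m\ge2$ assets and $n$ days. Before day $t$ an oracle ranks the assets. The algorithm then divides its wealth among them, without short sales or transaction costs. Following [1], let $y_j(t)>0$ be the gross return of the asset with predicted rank $j$. We view the algorithm as investing in ranks, and put $L_j(t)=\sum_{s\le t}\ln y_j(s)$. If the ranking never changes, ranks are simply assets.

Returns and rankings are arbitrary, and the algorithm is not told $n$. Its wealth is $S_n$, with $S_0=1$. We consider deterministic algorithms, since the expected wealth of a randomized algorithm is the wealth of a deterministic mixture.

A *schedule* consists of a permutation $\pi$ of $[m]$ and dates
$$0=\tau_{m+1}\le\tau_m\le\dots\le\tau_1=n.$$
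Rank $\pi_k$ is deleted at the close of day $\tau_k$. Thus on the days $\tau_{k+1}<t\le\tau_k$ the index consists of $A_t=\{\pi_1,\dots,\pi_k\}$, and we write $k_t=|A_t|$. The *pruned value line* is
$$V_n=\prod_{t=1}^n\Big(\prod_{j\in A_t}y_j(t)\Big)^{1/k_t},$$
and the *regret* is $\ln(V_n/S_n)$. Taking $A_t=[m]$ throughout gives the value line $S_n^{\rm GM}$. Taking $A_t=\{1\}$ gives the clairvoyant wealth when the predictions are perfect.

The *predicted order* is $\pi_k=k$, which deletes the lowest ranks first. We measure departures from it by
$$D(\pi)=\sum_{k=1}^m\frac1k\ln\frac{\pi_k}{k}.$$
Since $\pi_1\cdots\pi_k\ge k!$ for every $k$, summation by parts shows that $D(\pi)\ge0$. If $\pi_k\le\eta k$ for all $k$, where $1\le\eta\le m$, then $D(\pi)$ is at most
$$\bar D(\eta)=\sum_{k=1}^m\frac1k\ln\min\Big\{\eta,\frac mk\Big\}.$$
Comparison with an integral gives
$$\bar D(m^\beta)=\Big(\beta-\frac{\beta^2}2\Big)\ln^2m+O(\ln m),\qquad 0\le\beta\le1.\tag{1}$$
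Throughout, $H=\sum_{k\le m}1/k$, and the constants in $O(\cdot)$ are absolute.

**Our contribution.** We obtain the following values of the minimax regret, where the worst case is taken over all horizons and markets.

| Schedules allowed | Minimax regret | Source |
|---|---|---|
| Predicted order | exactly $\ln m$, attained by RAM | Theorem 2.1 |
| $\pi_k\le m^\beta k$ for all $k$ | $(\beta-\beta^2/2)\ln^2m+O(\ln^{3/2}m)$ | Theorems 2.3, 2.4 |
| All schedules | $\frac12\ln^2m+O(\ln^{3/2}m)$ | Theorems 2.3, 2.4 |
| One pruning date, leaving any one rank | exactly $\ln m+(m-1)\ln\frac m{m-1}$ | Proposition 3.1 |

The second and third rows are the main result. A single algorithm attains them for all $\beta$. We also give a simple algorithm that takes $O(m)$ operations per day, never falls below the value line, and has regret at most $2\ln^2m+O(\ln m)$ against all schedules.

## 2 Portfolio with predictions

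Call a random market *fair* if every return has conditional mean $1$. In a fair market the wealth of any algorithm is a martingale. Two fair markets with $m=2$ and a constant ranking show why the benchmark takes the form it does.

**Re-admitting a rank.** Let rank 1 always return $1$. Let rank 2 return $(n+1)/2$ with probability $1/n$, and $1/2$ otherwise. After its first jump, all returns equal $1$. A jump occurs within $n$ days with probability greater than $1/2$, so some path has a jump and $S_n\le2$. An index that holds rank 1 and re-admits rank 2 just before the jump earns $\sqrt{(n+1)/2}$. Hence the regret is unbounded.

**Averaging arithmetically.** Let a fair coin choose between the returns $(2-\epsilon,\epsilon)$ and $(\epsilon,2-\epsilon)$ each day. The arithmetic mean is always $1$. Delete rank 2 just before the final winning run of rank 1. The expected value of this index is at least $\sum_{r=1}^n2^{-r-1}(2-\epsilon)^r$, which tends to $n/2$ as $\epsilon\to0$. Hence the regret is unbounded even in the predicted order.

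For geometric means, our upper bounds use the following identity. For any real functions $g_j(t)$,
$$\sum_{t=1}^n\frac1{k_t}\sum_{j\in A_t}\big(g_j(t)-g_j(t-1)\big)
=g_{\pi_1}(n)-\frac1m\sum_jg_j(0)+\sum_{l<k}\frac{g_{\pi_k}(\tau_k)-g_{\pi_l}(\tau_k)}{k(k-1)}.\tag{2}$$
The last sum is over $1\le l<k\le m$. To see this, let $\bar g_k$ be the mean of $g_{\pi_1},\dots,g_{\pi_k}$. The left side is $\sum_k(\bar g_k(\tau_k)-\bar g_k(\tau_{k+1}))$. Regroup by dates and use $\bar g_k-\bar g_{k-1}=(g_{\pi_k}-\bar g_{k-1})/k$. For $g_j=L_j$, both sides of (2) equal $\ln V_n$.

### 2.1 Pruning in the predicted order

RAM keeps $m$ accounts, each worth $1/m$ initially. Every day it places the $j$-th largest account in rank $j$. The following theorem contains both parts of [1, Theorem 2.1], as the cases $A_t=[m]$ and $A_t=\{1\}$.

**Theorem 2.1.** *For every schedule in the predicted order, $S_n^{\rm RAM}\ge(k_n/m)V_n$. No algorithm guarantees $S_n\ge cV_n$ for all markets and all such schedules with $c>1/m$.*

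*Proof.* Let $G_k(t)$ be the geometric mean of the $k$ largest accounts at the close of day $t$. It is nonincreasing in $k$. The $k$ largest accounts before day $t$ earn $y_1(t),\dots,y_k(t)$. Therefore, with $k_0=m$,
$$G_{k_t}(t)\ge G_{k_{t-1}}(t-1)\Big(\prod_{j\le k_t}y_j(t)\Big)^{1/k_t}.$$
By induction $G_{k_n}(n)\ge V_n/m$. The AM–GM inequality gives $S_n^{\rm RAM}\ge k_nG_{k_n}(n)$.

For the converse, let rank 1 return $q<1$ each day and let the other ranks return $1$. After $t$ days the value line is $q^{t/m}$. The algorithm must then hold at least $cq^{t/m}$ in rank 1. Otherwise it fails when the schedule prunes to $\{1\}$ and rank 1 has a sufficiently large return. Its total loss cannot exceed $1$, so
$$c(1-q)\sum_{t\ge0}q^{t/m}\le1.$$
Letting $q\uparrow1$ gives $cm\le1$. ∎

In other orders RAM has unbounded regret. With $m=2$ and constant returns $(1,2)$, it earns $2^r$ in $2r$ days, while rank 2 earns $4^r$.

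### 2.2 Pruning in an unknown order

Algorithm 1 is buy-and-hold with a lower limit on each weight, as in the projection method of [9]. The new feature is that a rank's limit recedes whenever that rank is topped up.

> **Algorithm 1: Receding floors**
>
> Set $p_j(0)=1/m$ and $\lambda_j(0)=0$ for all $j$. On day $t$:
>
> 1. Invest according to $\mathbf p(t-1)$ and observe $\mathbf y(t)$.
> 2. Set $q_j=p_j(t-1)y_j(t)\big/\big(\mathbf p(t-1)\cdot\mathbf y(t)\big)$.
> 3. Set $\delta_j(t)=\frac m{m+1}\max\{0,\,-\ln(m^2q_j)-\lambda_j(t-1)/m\}$ and $\lambda_j(t)=\lambda_j(t-1)+\delta_j(t)$.
> 4. Set $Z(t)=\sum_jq_je^{\delta_j(t)}$ and $p_j(t)=q_je^{\delta_j(t)}/Z(t)$.

**The reason it works.** The limits recede fast enough that all top-ups together cost a constant factor. A low limit makes later deletions more expensive. But a member of the index can only acquire a low limit through top-ups, and those have already gained on the index.

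**Theorem 2.2.** *Algorithm 1 satisfies $S_n\ge S_n^{\rm GM}$. For every schedule,*
$$\ln(V_n/S_n)\le1+\ln m+(H-1)\ln(2m^2).$$

*Proof.* Step 3 ensures that $q_je^{\delta_j(t)}\ge m^{-2}e^{-\lambda_j(t)/m}$, with equality when $\delta_j(t)>0$. Since $e^\delta-1\le\delta e^\delta$,
$$0\le Z(t)-1\le\sum_j\frac{\delta_j(t)}{m^2}e^{-\lambda_j(t)/m}\le\frac1m\sum_j\big(e^{-\lambda_j(t-1)/m}-e^{-\lambda_j(t)/m}\big).\tag{3}$$
Thus $\sum_t(Z(t)-1)\le1$. In particular $Z(t)\le2$, and
$$-\ln p_j(t)\le\ln(2m^2)+\lambda_j(t)/m.\tag{4}$$

The update rule gives
$$\ln y_j(t)-\ln\frac{S_t}{S_{t-1}}=\ln p_j(t)-\ln p_j(t-1)-\delta_j(t)+\ln Z(t).\tag{5}$$
Average (5) over $j\in A_t$ and sum over $t$. Apply (2) with $g_j=\ln p_j\le0$, and use $1/k_t\ge1/m$ for the terms $\delta_j(t)$. This gives
$$\ln\frac{V_n}{S_n}\le1+\ln m+\sum_{l<k}\frac{-\ln p_{\pi_l}(\tau_k)}{k(k-1)}-\frac1m\sum_l\lambda_{\pi_l}(\tau_l).$$
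Now insert (4). We have $\lambda_{\pi_l}(\tau_k)\le\lambda_{\pi_l}(\tau_l)$ for $l<k$, and $\sum_{k>l}\frac1{k(k-1)}\le1$. So the terms containing $\lambda$ have a nonpositive total. Since $\sum_{l<k}\frac1{k(k-1)}=H-1$, the regret bound follows.

For the value line, average (5) over all $j$ and sum over $t$. By (3), $\ln Z(t)\le\frac1m\sum_j\delta_j(t)$. Hence
$$\ln(S_n^{\rm GM}/S_n)\le\ln m+\frac1m\sum_j\ln p_j(n)\le0.\qquad∎$$

### 2.3 The price of a wrong order

To obtain the optimal leading term, we replace dates by counts of price movements. The idea of putting a prior on price movements comes from [10].

**Clocks.** Each pair $\{i,j\}$ of distinct ranks has a clock. It *ticks* at the close of day $t$ if $L_i-L_j$ differs by at least $1$ from its value at the previous tick, or at time $0$ if there was none. Let $N_{ij}(s,t]$ count the ticks in $(s,t]$. Then
$$N_{ij}(s,t]=0\quad\Longrightarrow\quad|(L_i-L_j)(t)-(L_i-L_j)(s)|\le2.\tag{6}$$

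**Funds.** The fund $f_{ij}$ starts with half its money in each of ranks $i$ and $j$, and restores these proportions at every tick of $\{i,j\}$. The fund $f_{ii}$ holds rank $i$, and we set $N_{ii}=0$. With $\kappa=\ln\cosh\frac12>0$, we have for $s\le t$
$$\ln\frac{f_{ij}(t)}{f_{ij}(s)}\ge\frac{L_i(t)-L_i(s)+L_j(t)-L_j(s)}2+\kappa\big(N_{ij}(s,t]-1\big).\tag{7}$$
Indeed, $\ln f_{ij}-\frac12(L_i+L_j)$ is a sum of terms $\ln\cosh(\Delta/2)$, where $\Delta$ is the change in $L_i-L_j$ since the preceding tick. Each completed tick contributes at least $\kappa$, and the unfinished interval contributes between $0$ and $\kappa$. This is the familiar excess growth from rebalancing [12].

**Programs.** An *instruction* $(e,r,f)$ says: wait for $r\ge0$ further ticks of the pair $e$, then move all money into fund $f$. A *program* is a finite list of instructions. It starts in $f_{11}$ at time $0$ and keeps its last fund forever.

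> **Algorithm 2: Mixture of programs**
>
> Generate a random program by repeatedly choosing one of three options, each with probability $1/3$.
>
> 1. *End* the program.
> 2. Append a *long* instruction. Choose the pair $e$ uniformly, and choose $f=f_{ij}$ with $(i,j)$ uniform in $[m]^2$.
> 3. Append a *short* instruction. If the current fund is $f_{ii}$, draw $j$ with probability $1/(jH)$ and set $e=\{i,j\}$, $f=f_{jj}$. If the current fund has two ranks, or if $j=i$, end the program instead.
>
> In options 2 and 3, draw $r$ with probability $1/((r+1)(r+2))$.
>
> Give each program $P$ initial capital equal to its probability $w(P)$. Never transfer money between programs.

This defines an online algorithm with $S_n=\sum_Pw(P)S_n^P$, where $S_n^P$ is the wealth of $P$ per unit of capital. The *cost* $-\ln w(P)$ is at most $\ln3$ plus the following amounts per instruction:
$$\text{long: }\ln(3m^4)+2\ln(r+2),\qquad\text{short, into }f_{jj}\text{: }\ln(3jH)+2\ln(r+2).$$
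For any random program $P$ with finite support and entropy $\operatorname{Ent}(P)$, Jensen's inequality gives the standard mixture bound
$$\ln S_n\ge\mathbb E\big[\ln S_n^P+\ln w(P)\big]+\operatorname{Ent}(P).\tag{8}$$

**The reason it works.** Follow a uniformly random member of the index, and choose a new one whenever it is deleted. This takes fewer than $H$ switches on average, as in the randomized algorithm for uniform task systems [13]. Naming the new ranks costs about $D(\pi)$ once entropy is subtracted. The difficulty is naming the dates. If the members of the index move a lot relative to one another, rebalancing earns enough to pay for the dates. If they move little, the dates have short descriptions in ticks.

**Theorem 2.3.** *For every market, horizon and schedule, Algorithm 2 satisfies*
$$\ln(V_n/S_n)\le D(\pi)+O(\ln^{3/2}m).$$

*Proof.* **Step 1: rounding the dates.** Call a tick of $\{i,j\}$ on day $t$ *live* if $i,j\in A_t$. For each $k\ge2$, replace $\tau_k$ by the last day $\tau_k'\le\tau_k$ with a live tick, or by $0$ if there is none. The dates remain ordered.

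No pair within $\{\pi_1,\dots,\pi_k\}$ ticks in $(\tau_k',\tau_k]$, because such a tick would be live. By (2) and (6), the replacement changes $\ln V_n$ by at most $2H$. It does not change $A_t$ on any day with a live tick. We may therefore assume that every $\tau_k$ with $k\ge2$ is either $0$ or a day with a live tick.

Define the *activity*
$$C=\sum_{\text{live ticks }(e,t)}\frac2{k_t^2}.$$
There are at most $m^2C$ live ticks.

Suppose a program finishes an instruction at a time $s\le\tau_k$, where $k\ge2$. Then one long instruction can take it to time $\tau_k$ exactly. If $s=\tau_k$, use $r=0$. Otherwise use a pair with a live tick on day $\tau_k$, and let $r$ count its ticks in $(s,\tau_k]$. These ticks are all live, since the sets $A_t$ are nested. The instruction therefore costs at most
$$\Gamma=\ln(3m^8)+2\ln(C+2).$$

**Step 2: a random member of the index.** Mark each $k\in[m]$ independently with probability $1/k$. Let $K_k$ be the largest marked number not exceeding $k$. For $l\le k$,
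$$\Pr(K_k=l)=\frac1l\prod_{i=l+1}^k\Big(1-\frac1i\Big)=\frac1k.$$
So $\pi_{K_{k_t}}$ is uniform in $A_t$. Say that the *step* $k\to l$ occurs if $k$ is marked and $K_{k-1}=l$. For $l<k$ this has probability $1/(k(k-1))$. The expected number of steps is $H-1$, and the entropy of the marks is at least $\sum_k\frac1k\ln k$.

**Step 3: high activity.** Take two independent markings $K$ and $K'$, and construct a program as follows.

- At time $0$, a long instruction enters the fund of the ranks $\pi_{K_m}$ and $\pi_{K'_m}$.
- For $k=m,\dots,2$, if $k$ is marked in either marking, a long instruction waits until $\tau_k$ and enters the fund of the ranks $\pi_{K_{k-1}}$ and $\pi_{K'_{k-1}}$.

The expected number of instructions is at most $2H$. On day $t$ the two ranks of the current fund are independent and uniform in $A_t$. So a given live tick on that day belongs to the current fund with probability $2/k_t^2$. Summing (7) over the holding periods gives
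$$\mathbb E\ln S_n^P\ge\ln V_n+\kappa C-2\kappa H.$$
By (8),
$$\ln(V_n/S_n)\le2H(\Gamma+\kappa)+\ln3-\kappa C.$$
For $C\ge1$ the positive terms are $O(H^2+H\sqrt C)$. Hence there is an absolute constant $c_0$ such that the regret is nonpositive whenever $C\ge c_0H^2$.

**Step 4: low activity.** Now assume $C<c_0H^2$, so that $\Gamma=O(H)$. Put $\rho=e^{\sqrt H}$. Partition $\{2,\dots,m\}$ into blocks according to the value of $\lfloor\ln(m/k)/\sqrt H\rfloor$. There are at most $\sqrt H+1$ blocks. If $k^*$ denotes the largest element of the block of $k$, then $k^*<\rho k$.

Use one marking. The program enters rank $\pi_{K_m}$ at time $0$ by a long instruction. For $k=m,\dots,2$ it then does the following, in order.

- If $k=k^*$, a long instruction waits until $\tau_k$ and keeps the current fund.
- If a step $k\to l$ occurs, a short instruction moves from rank $\pi_k$ to rank $\pi_l$. Its count $r_k$ is the number of ticks of this pair after the current time, up to and including $\tau_k$.

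By induction, the time $s_k$ reached after processing $k$ lies in $[\tau_{k^*},\tau_k]$. So all instructions are well defined. The program's wealth satisfies
$$\ln S_n^P=L_{\pi_1}(n)+\sum_{\text{steps }k\to l}(L_{\pi_k}-L_{\pi_l})(s_k).$$
For each step, its pair has no tick in $(s_k,\tau_k]$. Equations (6) and (2) therefore give
$$\mathbb E\ln S_n^P\ge\ln V_n-2H.\tag{9}$$

Next we bound the counts. For a step $k\to l$ we have $r_k\le N_{\pi_k\pi_l}(\tau_{k^*},\tau_k]$. Each of these ticks is live and falls on a day with $k_t<\rho k$. On such a day $\frac1{k(k-1)}\le\rho^2\cdot\frac2{k_t^2}$. Consequently
$$\mathbb E\sum_{\text{steps}}r_k\le\sum_{l<k}\frac{N_{\pi_k\pi_l}(\tau_{k^*},\tau_k]}{k(k-1)}\le\rho^2C.$$
Apply the inequality $\ln z\le\ln X+z/X$ with $X=\rho^2H^2$:
$$\mathbb E\sum_{\text{steps}}\ln(r_k+2)\le H\ln(\rho^2H^2)+\frac{\rho^2C+2H}{\rho^2H^2}=O(H^{3/2}).$$

There are at most $\sqrt H+2$ long instructions. A short instruction enters rank $\pi_l$ only if $l$ is marked. Therefore
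$$\mathbb E[-\ln w(P)]\le\ln3+(\sqrt H+2)\Gamma+\sum_l\frac{\ln(3H\pi_l)}l+O(H^{3/2})=\sum_l\frac{\ln\pi_l}l+O(H^{3/2}).$$
The program determines the marks, so $\operatorname{Ent}(P)\ge\sum_l\frac1l\ln l$. Substituting these two bounds and (9) into (8) gives regret at most $D(\pi)+O(H^{3/2})$. ∎

### 2.4 A matching lower bound

The hard market is a sequence of fair contests, of the kind studied in [14]. The index keeps only the future winners. It gains a $1/k$ share of the log-return in the contest with $k$ winners still to come.

**Theorem 2.4.** *Let $1\le\eta\le m$ and $\theta>1$. For every algorithm there is a finite market, with a constant ranking and all returns in $[1/\theta,\theta]$, and a schedule with $\pi_k\le\eta k$ for all $k$, such that*
$$\ln(V_n/S_n)\ge\bar D(\eta)-H\ln8-\ln m.$$

*Proof.* If $\eta<8$, the right side is negative and a market with all returns equal to $1$ suffices. Assume $\eta\ge8$ and put $M=\lfloor m/8\rfloor$. We hold contests numbered $k=M,M-1,\dots,1$, in that order.

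**Candidates.** Let $a_k$ be the largest power of two not exceeding $\min\{\eta k,m\}$. The candidates in contest $k$ are the ranks in $(a_k/2,a_k]$ that have not already won a contest.

Pools with different values of $a_k$ are disjoint. If $a_k=a$, then $8k\le\min\{\eta k,m\}<2a$. So fewer than $a/4$ contests use that pool. The number $c_k$ of candidates thus satisfies
$$c_k\ge a_k/4\ge\tfrac18\min\{\eta k,m\}.\tag{10}$$

**One contest.** Fix an integer $R\ge1$ with $1+1/R\le\theta$. Each candidate starts with $R$ tokens. Each day, take the first two candidates that still hold tokens, and let a fair coin pass one token from one to the other. The contest ends when a single candidate holds all the tokens. This happens almost surely, because the token counts are bounded integer-valued martingales.

A candidate with $z$ tokens has price $(kR+z)/((k+1)R)$, relative to the start of the contest. All other prices stay fixed. The market is fair, and its returns lie in $[1/\theta,\theta]$. Over the whole contest the winner returns $(k+c_k)/(k+1)$, and every other rank returns at least $k/(k+1)$.

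**The schedule.** For $k\le M$, let $\pi_k$ be the winner of contest $k$ and let $\tau_k$ be its last day. Then $\pi_k\le a_k\le\eta k$. List the remaining ranks in increasing order as $\pi_{M+1},\dots,\pi_m$, and delete them at time $0$. These satisfy $\pi_k\le k$.

During contest $k$ the index is $\{\pi_1,\dots,\pi_k\}$. Its log-return is at least
$$\frac1k\ln\frac{k+c_k}{k+1}+\frac{k-1}k\ln\frac k{k+1}=\frac1k\ln\Big(1+\frac{c_k}k\Big)-\ln\frac{k+1}k.$$
Summing over $k$ and using (10), every terminating path has
$$\ln V_n\ge\sum_{k\le M}\frac1k\ln\frac{\min\{\eta,m/k\}}8-\ln(M+1)\ge\bar D(\eta)-H\ln8-\ln m.$$
The last inequality holds because the omitted terms, with $k>M$, are negative.

The algorithm's wealth is a nonnegative martingale. By Fatou's lemma its expectation at the end of the last contest is at most $1$. So some terminating path has $S_n\le1$. ∎

The function $\bar D$ increases continuously from $0$ to $\bar D(m)$. For every $d$ in this range, Theorem 2.4 therefore forces regret $d-O(\ln m)$ with a schedule of error at most $d$. Together with Theorem 2.3 and (1), this proves the second and third rows of the table.

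These results also strengthen the robustness guarantee of [1] at little cost. Give a fraction $1-1/m$ of the capital to RAM. Give the rest to Algorithm 2, run on the fixed asset labels. The combination keeps a $1-1/m$ fraction of every guarantee of RAM. Whatever the oracle says, it also earns
$$\exp\big(-\tfrac12\ln^2m-O(\ln^{3/2}m)\big)$$
times the best pruned value line of the assets. By Theorem 2.4, no algorithm can improve the constant $\frac12$.

## 3 An exact study of one pruning date

One natural case can be solved exactly for every $m$. Suppose the index follows the value line up to a date chosen in hindsight, and then keeps a single rank, also chosen in hindsight. Thus $\tau_2=\dots=\tau_m$. The best such index is worth $\max_jw_j(n)$, where
$$w_j(0)=1,\qquad w_j(t)=\max\{w_j(t-1)y_j(t),\,S_t^{\rm GM}\}.\tag{11}$$
This is a multiplicative form of Page's CUSUM recursion [15].

**Proposition 3.1.** *The largest $c$ for which some algorithm guarantees $S_n\ge c\max_jw_j(n)$, over all markets and horizons, is*
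$$c=\frac1m\Big(1-\frac1m\Big)^{m-1}.$$
*It is attained by investing on day $t$ in proportion to $\mathbf w(t-1)$.*

The proof is in Appendix A. For $m=2$ this case covers every schedule, so the optimal fraction is exactly $1/2$ in the predicted order and $1/4$ in an arbitrary order. For any $m$, not knowing the order costs less than a factor $e$ in this setting. With unrestricted schedules it costs a factor $m^{(1/2+o(1))\ln m}$.

## 4 Conclusion

RAM's two guarantees are the endpoints of a larger one: it is minimax optimal against all value lines pruned in the predicted order. Horizon-free guarantees extend to every deletion order. Their optimal price is the error of that order, up to an additive $O(\ln^{3/2}m)$.

Several questions remain. The second-order term is not determined, so our bounds match to leading order when the error is much larger than $\ln^{3/2}m$, but need not match for small nonzero errors. Algorithm 2 is a countable mixture, and we make no claim about its running time. The linear-time Algorithm 1 has a bound with leading constant $2$ in place of $\frac12$. We have not treated transaction costs.

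## A Technical Appendix

*Proof of Proposition 3.1.* **The guarantee.** Investing in proportion to $\mathbf w(t-1)$ gives
$$S_n=\frac{\sum_jw_j(n)}m\prod_{t=1}^n\frac{\sum_jw_j(t-1)y_j(t)}{\sum_jw_j(t)}.\tag{12}$$
Put $s_j=\ln(w_j/S^{\rm GM})$ and $\Lambda=\sum_js_j$. Initially $\Lambda=0$. Applying a day's returns to the $w_j$ and to $S^{\rm GM}$ leaves $\Lambda$ unchanged. The maximum in (11) then raises each negative $s_j$ to $0$.

Perform these raises continuously, one coordinate at a time. While $s_j\le0$ is being raised, AM–GM gives $\sum_{i\ne j}e^{s_i-s_j}\ge(m-1)e^{\Lambda/(m-1)}$. Hence $\ln\sum_ie^{s_i}$ increases at rate at most $1/(1+(m-1)e^{\Lambda/(m-1)})$ per unit of $\Lambda$. Its total increase over all raises is at most
$$\int_0^\infty\frac{d\Lambda}{1+(m-1)e^{\Lambda/(m-1)}}=(m-1)\ln\frac m{m-1}.$$
So the product in (12) is at least $(1-1/m)^{m-1}$, which proves the guarantee.

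**Optimality.** Keep the ranking constant. For $0<z\le1$, consider the state with $\mathbf w=(z,1,\dots,1)$ and $S^{\rm GM}=z$. Let $f(z)$ be the infimum of the capitals with which some algorithm keeps its wealth at least $\max_jw_j$ from this state onward. The preceding argument shows that $f(z)$ is finite. Permuting the ranks does not change it. An algorithm with guarantee $c$ shows that $f(1)\le1/c$.

Any of the ranks $2,\dots,m$ may have an arbitrarily large return, so each must be held with capital at least $1$. Thus $f(z)\ge m-1$.

Take a successful algorithm with capital $v$, of which $h$ is in rank 1. Suppose $z<1$. Let rank 1 return $1/z$, let one rank $i\ge2$ return $z$, and let the others return $1$. This merely permutes the state, so the resulting wealth is at least $f(z)$. Averaging over $i$ gives
$$v+h\,\frac{1-z}z-(v-h)\,\frac{1-z}{m-1}\ge f(z).$$
As $v\downarrow f(z)$, this forces
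$$\liminf h\ge f(z)\,\frac z{z+m-1}.$$
For $z=1$ the same bound holds after relabelling the largest holding as rank 1.

Now let rank 1 return $q<1$ and the others $1$. The new state has parameter $zq^{1/m}$, and the wealth is $v-(1-q)h$. Therefore
$$f(zq^{1/m})\le f(z)\exp\Big(-(1-q)\frac z{z+m-1}\Big).$$
Iterate along $z_r=q^{r/m}$, and bound the resulting sum below by an integral:
$$\ln\frac{f(1)}{m-1}\ge(1-q)\sum_{r\ge0}\frac{z_r}{z_r+m-1}\ge\frac{m(1-q)}{\ln(1/q)}\int_0^1\frac{dz}{z+m-1}.$$
Letting $q\uparrow1$ gives
$$f(1)\ge(m-1)\Big(\frac m{m-1}\Big)^m=m\Big(\frac m{m-1}\Big)^{m-1}.$$
Hence $c\le\frac1m(1-\frac1m)^{m-1}$. ∎
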